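\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Structured distances to a common null space for matrix pencils with
symmetry structures: A short proof by balanced vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the formulas of Prajapati and Sharma
for the structured distance from a square complex pencil to the pencils whose
coefficients have a common null vector. The size of a perturbation is the root
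sum of squares of the spectral norms of its coefficients. We treat Hermitian,
skew-Hermitian, $*$-even, $*$-odd, $*$-palindromic and T-palindromic pencils, as
well as dissipative Hamiltonian pencils under structure-preserving perturbations
that decrease the semidefinite coefficients. For a palindromic pencil
$A+sA^\star$, we first choose the null vector $v$ so that
$\|Av\|=\|A^\star v\|$. An optimal perturbation is then a multiple of a unitary
matrix, which exists because two $2\times2$ Gram matrices coincide. Neither the
general two-sided mapping theorem nor an optimality condition for eigenvalue
functions is needed.
\end{abstract}

\noindent\textbf{Keywords:} structured matrix pencils, distance to a common null
space, palindromic pencils, dissipative Hamiltonian pencils, Gram matrix

\section{Introduction}

Consider a pencil $L(s)=A+sE$ with $A,E\in\C^{n,n}$. It is \emph{singular} if
$\det L(s)$ vanishes identically, and \emph{regular} otherwise. The equation
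$E\dot x+Ax=0$ has at most one solution for each initial value exactly when
$L(s)$ is regular, so one wants to know how large a perturbation regularity can
withstand. If the coefficients have a symmetry, it is natural to ask the
perturbation to respect it.

This \emph{distance to singularity} is hard to compute; see \cite{BHM98} for
bounds and \cite{DNN24,NP26} for numerical methods. A pencil is certainly
singular when its coefficients annihilate the same nonzero vector, and so the
\emph{distance to a common null space} is an upper bound for it. For real
dissipative Hamiltonian (DH) pencils the two structured distances agree
\cite{MMW21}.

The main result of Prajapati and Sharma \cite{PS21} is a set of spectral norm
formulas for the structured distance to a common null space
\cite[Theorems 3.1, 3.4, 3.6, 3.7 and 3.9]{PS21}. The most delicate one concerns
$\star$-palindromic pencils, where $\star\in\{*,T\}$, and reads
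\begin{equation}\label{eq:intro}
\delta_0^{{\rm pal}_\star}(A,A^\star)^2
=2\max_{\gamma\in[0,1]}
\lmin\big(\gamma A^*A+(1-\gamma)(A^\star)^*A^\star\big).
\end{equation}
Their proof rests on two imported results. The first is the mapping theorem of
Bora, Karow, Mehl and Sharma \cite[Theorem 2.5]{BKMS15}, which gives the least
norm of a matrix $\Delta$ with $\Delta v$ and $\Delta^\star v$ prescribed. The
second is Karow's optimality condition for a possibly multiple eigenvalue
\cite[Proposition 6.1]{Kar11}. The other structures use further results from
\cite{MMT08,MMS16}. The DH formula is taken up again in \cite{BMPS26}.

\subsection{Contribution and outline of the paper}

We prove all five theorems from first principles. The idea is to reverse the two
steps of the earlier proof of \eqref{eq:intro}. There, a mapping problem is
solved for every $v$, and $v$ is optimized afterwards. Here we choose $v$ first,
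and choose it \emph{balanced}, meaning that $\|Av\|=\|A^\star v\|$. A suitable
$v$ exists because $A$ and $A^\star$ have the same smallest singular value. For
a balanced vector, the mapping problem amounts to moving one pair of vectors
onto a congruent pair. The same observation handles the Hermitian and related
structures, for which every unit vector is balanced.

Section~\ref{sec:prel} contains the definitions and three short lemmas.
Section~\ref{sec:main} derives the formulas. The whole proof of
\eqref{eq:intro} consists of Lemmas~\ref{lem:gram} and~\ref{lem:bal} and the
paragraph following Theorem~\ref{thm:pal}. Section~\ref{sec:comp} compares the
argument with earlier ones and gives the sources of its ingredients. We do not
discuss the higher degree polynomials or the lower bounds for the distance to
singularity in \cite[Sections 4 and 5]{PS21}.

\section{Notation and preliminaries}\label{sec:prel}

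Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm
of a matrix, and $\lmin$ and $\smin$ stand for the smallest eigenvalue and the
smallest singular value. For Hermitian $X$ and $Y$, we write $X\preceq Y$ if
$Y-X$ is positive semidefinite. The symbol $\star$ is either $*$ (conjugate
transpose) or $T$ (transpose). In both cases $X$ and $X^\star$ have the same
singular values. An infimum over the empty set is $\infty$.

\begin{definition}
Let $(A,E)\in\mathbb S\subseteq(\C^{n,n})^2$. The \emph{structured distance to a
common null space} $\delta_0^{\mathbb S}(A,E)$ is the infimum of
$\sqrt{\|\Delta_A\|^2+\|\Delta_E\|^2}$ over all
$(\Delta_A,\Delta_E)\in\mathbb S$ such that
\begin{equation}\label{eq:null}
\Delta_Av=Av\quad\text{and}\quad\Delta_Ev=Ev\qquad\text{for some unit vector }v,
\end{equation}
that is, such that $\ker(A-\Delta_A)\cap\ker(E-\Delta_E)\ne\{0\}$. We write
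$\delta_0$ if $\mathbb S=(\C^{n,n})^2$, and $\delta_0^{{\rm pal}_\star}$ if
$\mathbb S=\{(X,X^\star):X\in\C^{n,n}\}$.
\end{definition}

A unit vector $v$ is called \emph{balanced} for $A$ if $\|Av\|=\|A^\star v\|$.

\begin{lemma}\label{lem:gram}
Let $v$ be balanced for $A\in\C^{n,n}$ and put $\rho=\|Av\|$. Then there is a
unitary matrix $U$ such that $\Delta=\rho U$ satisfies $\Delta v=Av$ and
$\Delta^\star v=A^\star v$.
\end{lemma}

\begin{proof}
Put $w=v$ if $\star=*$, and $w=\bar v$ if $\star=T$. Then $\|A^*w\|=\rho$, and
the second equation is equivalent to $\Delta^*w=A^*w$. The $n\times2$ matrices
$M=[\,\rho v,\ A^*w\,]$ and $N=[\,Av,\ \rho w\,]$ satisfy
\[
M^*M=\begin{bmatrix}\rho^2&\rho\,v^*A^*w\\ \rho\,w^*Av&\rho^2\end{bmatrix}=N^*N .
\]
Hence $Mc\mapsto Nc$ is a well-defined isometry between their ranges. Extend it
to a unitary matrix $U$. The two columns of $UM=N$ give $\rho Uv=Av$ and
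$A^*w=\rho U^*w$.
\end{proof}

\begin{lemma}\label{lem:bal}
Let $A\in\C^{n,n}$ and $H(\gamma)=\gamma A^*A+(1-\gamma)(A^\star)^*A^\star$.
For some $\hat\gamma\in[0,1]$, the eigenvalue $\lmin(H(\hat\gamma))$ has an
eigenvector that is balanced for $A$.
\end{lemma}

\begin{proof}
Let $S_\gamma$ be the unit sphere of the eigenspace of $\lmin(H(\gamma))$. Put
$g(v)=\|Av\|-\|A^\star v\|$ and
\[
\Gamma_\pm=\{\gamma\in[0,1]:\ \pm g(v)\ge0\text{ for some }v\in S_\gamma\}.
\]
These two sets cover $[0,1]$. They are closed, being projections of the compact
sets of pairs $(\gamma,v)$ defined by $\|v\|=1$,
$v^*H(\gamma)v=\lmin(H(\gamma))$ and $\pm g(v)\ge0$. For $v\in S_0$ we have
\[
\|A^\star v\|=\smin(A^\star)=\smin(A)\le\|Av\|,
\]
so $0\in\Gamma_+$, and in the same way $1\in\Gamma_-$. As $[0,1]$ is connected,
there is a point $\hat\gamma\in\Gamma_+\cap\Gamma_-$. The unit sphere of a
complex space is connected too, so $g$ has a zero on $S_{\hat\gamma}$.
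\end{proof}

The last lemma is used only for DH pencils. For $R\succeq0$, we have
$x^*Rx=\|R^{1/2}x\|^2>0$ whenever $Rx\ne0$, and we put
\[
q_R(x)=\frac{x^*R^2x}{x^*Rx}\quad\text{if }Rx\ne0,
\qquad q_R(x)=0\quad\text{if }Rx=0.
\]

\begin{lemma}\label{lem:psd}
Let $R\succeq0$ and $x\in\C^n$. Then
$\min\{\|D\|:\ 0\preceq D\preceq R,\ Dx=Rx\}=q_R(x)$, and there is a minimizer
of rank at most one.
\end{lemma}

\begin{proof}
If $Rx=0$, take $D=0$. Otherwise, every admissible $D$ satisfies
$D^2\preceq\|D\|D$, and thus $\|Rx\|^2\le\|D\|\,x^*Rx$. For equality, take
$D=R^{1/2}uu^*R^{1/2}$ with $u=R^{1/2}x/\|R^{1/2}x\|$. This matrix is admissible
because $uu^*$ is an orthogonal projector that fixes $R^{1/2}x$, and
$\|D\|=\|R^{1/2}u\|^2=q_R(x)$.
\end{proof}

\section{Structured distances to a common null space}\label{sec:main}

We now derive the formulas of \cite{PS21}. That paper assumes the pencil to be
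regular, but none of the theorems below needs this.

\subsection{Unstructured pencils}

This case is immediate, and the argument is essentially the one in \cite{PS21}.

\begin{theorem}[{\cite[Theorem 3.1]{PS21}}]\label{thm:unstr}
For $A,E\in\C^{n,n}$, we have $\delta_0(A,E)^2=\lmin(A^*A+E^*E)$.
\end{theorem}

\begin{proof}
Condition \eqref{eq:null} gives
$\|\Delta_A\|^2+\|\Delta_E\|^2\ge\|Av\|^2+\|Ev\|^2\ge\lmin(A^*A+E^*E)$. Equality
holds for $\Delta_A=Avv^*$ and $\Delta_E=Evv^*$, where $v$ is a unit eigenvector
for this eigenvalue.
\end{proof}

\subsection{Hermitian and related structures}

The four choices of signs in the next theorem give the Hermitian,
skew-Hermitian, $*$-even and $*$-odd pencils.

\begin{theorem}[{\cite[Theorems 3.4 and 3.6]{PS21}}]\label{thm:herm}
Let $\epsilon_1,\epsilon_2\in\{1,-1\}$ and let
$(A,E)\in\mathbb S=\{(X,Y):X^*=\epsilon_1X,\ Y^*=\epsilon_2Y\}$. Then
$\delta_0^{\mathbb S}(A,E)^2=\lmin(A^*A+E^*E)$.
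\end{theorem}

\begin{proof}
If $X^*=\epsilon X$ with $\epsilon=\pm1$, then every unit vector $v$ is balanced
for $X$, with $\star=*$. Take $\Delta$ from Lemma~\ref{lem:gram} and put
$\Delta_X=\frac12(\Delta+\epsilon\Delta^*)$. Then
\begin{equation}\label{eq:sym}
\Delta_X^*=\epsilon\Delta_X,\qquad \Delta_Xv=Xv,\qquad \|\Delta_X\|=\|Xv\|,
\end{equation}
where the last equality follows from $\|Xv\|\le\|\Delta_X\|\le\|\Delta\|=\|Xv\|$.
For $X=A$ and $X=E$, these matrices can replace $Avv^*$ and $Evv^*$ in the proof
of Theorem~\ref{thm:unstr}.
\end{proof}

\begin{remark}
If only $A$ is perturbed, then \eqref{eq:null} restricts $v$ to $\ker E$. With
or without the structure of Theorem~\ref{thm:herm}, the distance is then
$\infty$ for invertible $E$. Otherwise it is $\smin(AW)$, where the columns of
$W$ are an orthonormal basis of $\ker E$. This is
\cite[Theorem 3.2 and Remark 3.5]{PS21}. The roles of $A$ and $E$ can be
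exchanged.
\end{remark}

\subsection{Palindromic structures}

\begin{theorem}[{\cite[Theorem 3.7]{PS21}}]\label{thm:pal}
For every $A\in\C^{n,n}$,
\begin{align*}
\delta_0^{{\rm pal}_*}(A,A^*)^2
 &=2\max_{\gamma\in[0,1]}\lmin\big(AA^*+\gamma(A^*A-AA^*)\big),\\
\delta_0^{{\rm pal}_T}(A,A^T)^2
 &=2\max_{\gamma\in[0,1]}\lmin\big(\bar AA^T+\gamma(A^*A-\bar AA^T)\big).
\end{align*}
Each distance is attained by a pair $(\Delta,\Delta^\star)$ in which $\Delta$ is
a scalar multiple of a unitary matrix.
\end{theorem}

\begin{proof}
In both cases the matrix on the right is $H(\gamma)$ from Lemma~\ref{lem:bal},
and $\|\Delta\|^2+\|\Delta^\star\|^2=2\|\Delta\|^2$. If $\Delta v=Av$ and
$\Delta^\star v=A^\star v$ for a unit vector $v$, then for every
$\gamma\in[0,1]$,
\begin{equation}\label{eq:chain}
\|\Delta\|^2\ \ge\ \gamma\|Av\|^2+(1-\gamma)\|A^\star v\|^2\ \ge\ \lmin(H(\gamma)).
\end{equation}
Now take $\gamma=\hat\gamma$ and the balanced eigenvector $v$ from
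Lemma~\ref{lem:bal}, and take $\Delta=\rho U$ from Lemma~\ref{lem:gram}. All
three terms of \eqref{eq:chain} are then equal to $\rho^2$. Hence this $\Delta$
has least norm, and $\hat\gamma$ maximizes $\lmin(H(\gamma))$.
\end{proof}

\begin{remark}\label{rem:real}
If $A$ is real, then $\Delta$ can be taken real. Indeed, Lemma~\ref{lem:gram}
holds over $\R$ with the same proof. So does Lemma~\ref{lem:bal}: a real unit
sphere is either connected or equal to $\{v,-v\}$, and $g(v)=g(-v)$.
\end{remark}

\begin{example}
Let $A=\left[\begin{smallmatrix}0&2\\1&0\end{smallmatrix}\right]$, so that
$H(\gamma)=\diag(4-3\gamma,\,1+3\gamma)$. Then $\Gamma_+=[0,\frac12]$ and
$\Gamma_-=[\frac12,1]$. At $\hat\gamma=\frac12$ the eigenvalue $\frac52$ is
double. Neither coordinate vector is balanced, but $v=(1,1)^T/\sqrt2$ is. The
scaled rotation
$\Delta=\frac12\left[\begin{smallmatrix}3&1\\-1&3\end{smallmatrix}\right]$
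satisfies $\Delta v=Av$ and $\Delta^Tv=A^Tv$, and both palindromic distances are
equal to $\sqrt2\,\|\Delta\|=\sqrt5$.
\end{example}

\subsection{Dissipative Hamiltonian structure}

A DH pencil has the form $sE+(J-R)$, where $J,R,E\in\C^{n,n}$, $J^*=-J$,
$R\succeq0$ and $E\succeq0$.

\begin{definition}
Let $\mathcal P$ be a nonempty selection of the three coefficients $J,R,E$. The
distance $\delta_0^d(\mathcal P)$ is the infimum of
$\sqrt{\|\Delta_J\|^2+\|\Delta_R\|^2+\|\Delta_E\|^2}$ over all triples with
\[
\Delta_J^*=-\Delta_J,\qquad 0\preceq\Delta_R\preceq R,\qquad
0\preceq\Delta_E\preceq E,\qquad \Delta_X=0\ \text{ for }X\notin\mathcal P,
\]
such that $J-\Delta_J$, $R-\Delta_R$ and $E-\Delta_E$ have a common nonzero null
vector.
\end{definition}

These are the seven distances of \cite[Definition 3.8]{PS21}, where the
perturbations carry the opposite sign. All of them are minima of the single
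function
\[
F(x)=\frac{x^*J^*Jx}{x^*x}+q_R(x)^2+q_E(x)^2,\qquad x\ne0.
\]
Let $V_{\mathcal P}$ be the intersection of the kernels of the coefficients not
in $\mathcal P$. It is $\C^n$ if all three coefficients are perturbed.

\begin{theorem}[{\cite[Theorem 3.9]{PS21}}]\label{thm:dh}
For every DH pencil $sE+(J-R)$,
\begin{equation}\label{eq:F}
\delta_0^d(\mathcal P)^2=\inf\{F(x):\ x\in V_{\mathcal P}\setminus\{0\}\},
\end{equation}
and the distance is attained if $V_{\mathcal P}\ne\{0\}$. In particular, with
$\mathcal M=\{x:Rx\ne0,\ Ex\ne0\}$,
\begin{equation}\label{eq:dh}
\delta_0^d(J,R,E)^2=\min\bigg\{\delta_0^d(J,R)^2,\ \delta_0^d(J,E)^2,\
\inf_{x\in\mathcal M}\bigg[\frac{x^*J^*Jx}{x^*x}
+\Big(\frac{x^*R^2x}{x^*Rx}\Big)^2+\Big(\frac{x^*E^2x}{x^*Ex}\Big)^2\bigg]\bigg\}.
\end{equation}
\end{theorem}

\begin{proof}
Fix a unit vector $x$ as the common null vector. The three conditions
$\Delta_Xx=Xx$ are independent of each other. For $X\notin\mathcal P$ the
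condition says that $Xx=0$, and the corresponding term of $F(x)$ then vanishes.
For $X\in\mathcal P$ the least admissible norm is $\|Jx\|$, $q_R(x)$ or
$q_E(x)$, by \eqref{eq:sym} and Lemma~\ref{lem:psd}. This proves \eqref{eq:F}.

The function $q_R$ is nonnegative, zero on $\ker R$ and continuous elsewhere,
and likewise for $q_E$. So $F$ is lower semicontinuous and has a minimum on the
unit sphere of a nonzero $V_{\mathcal P}$. Finally, \eqref{eq:dh} is
\eqref{eq:F} combined with $\C^n=\ker E\cup\ker R\cup\mathcal M$.
\end{proof}

\begin{remark}
The entries of \cite[Table 3.1]{PS21} can be read off from \eqref{eq:F}. Suppose
that the pencil is regular and $V_{\mathcal P}\ne\{0\}$, and let the columns of
$W$ be an orthonormal basis of $V_{\mathcal P}$.
\begin{itemize}
\item For $\mathcal P=\{J\}$, the distance is $\smin(JW)$.
\item For $\mathcal P=\{R\}$, regularity gives
$V_{\mathcal P}\cap\ker R=\{0\}$, so $W^*RW=C^*C$ with an invertible Cholesky
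factor $C$. The substitution $x=WC^{-1}y$ turns $q_R$ into a Rayleigh quotient,
and the distance is $\lmin(C^{-*}W^*R^2WC^{-1})$. The case $\mathcal P=\{E\}$ is
the same.
\item If $\mathcal P$ has two elements, split $V_{\mathcal P}$ according to
which of $Rx$ and $Ex$ vanish, as was done for \eqref{eq:dh}.
\end{itemize}
\end{remark}

\begin{remark}
The infimum over $\mathcal M$ is written as a minimum in \cite{PS21}. By
Theorem~\ref{thm:dh}, it is attained whenever it is smaller than the other two
terms of \eqref{eq:dh}. It is not attained in general. For the regular pencil
with $J=\diag(0,i)$, $R=\diag(1,0)$ and $E=\diag(0,1)$, we have
$F(x)=2+|x_2|^2$ for unit vectors $x\in\mathcal M$, and $x_2\ne0$ on
$\mathcal M$.
\end{remark}

\section{Comparison with earlier proofs}\label{sec:comp}

The proof of Theorem~\ref{thm:pal} in \cite{PS21} has two substantial steps, and
both are replaced here.
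\begin{enumerate}
\item It reduces the problem to minimizing $\max\{\|Av\|,\|A^\star v\|\}$ over
unit vectors. This requires the mapping theorem \cite[Theorem 2.5]{BKMS15} for
vectors $Av$ and $A^\star v$ of unequal lengths, which is an instance of the
norm-preserving dilation problem \cite{DKW82}. Lemma~\ref{lem:gram} needs no
matrix completion and no norm estimate, and it has no degenerate cases.

\item It maximizes $\lmin(H(\gamma))$ and obtains a balanced eigenvector from
\cite[Proposition 6.1]{Kar11}. That result, as quoted in \cite{PS21}, concerns
local extrema on $\R$, so a maximizer at an endpoint of $[0,1]$ calls for an
additional argument. Lemma~\ref{lem:bal} maximizes nothing and treats the
endpoints like all other points. The optimality of $\hat\gamma$ falls out of
\eqref{eq:chain}.
\end{enumerate}
The second step could also be done by quoting Yuan's lemma \cite{Yua90,PT07}, or
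the minimax theorem for two Rayleigh quotients, which is treated by means of
analytic eigenvalue curves in \cite{SLB19}. For general quadratic forms,
however, a minimizer of the larger of the two need not be balanced, so these
results by themselves leave the first step in place. It is the equality
$\smin(A)=\smin(A^\star)$ that makes the general mapping theorem unnecessary.

The individual tools are classical. The connectedness argument in
Lemma~\ref{lem:bal} is the one Yuan used to prove his lemma \cite{Yua90}; see
also \cite{PT07}. That equal Gram matrices give a unitary map is standard, see
\cite[Theorem 6.1]{BGH24}, and extremal perturbations that are multiples of
unitary matrices are familiar from the theory of the structured singular value
\cite{PD93}. The existence of a matrix satisfying \eqref{eq:sym} is known from
\cite{MMT08}. Lemma~\ref{lem:psd} combines Theorem 2.3 and Lemma 4.1 of
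\cite{MMS16}, and its lower bound is proved as in \cite[Corollary 19]{BMPS26}.
The convention $0/0=0$ for generalized Rayleigh quotients, and the resulting
semicontinuity, are also used in \cite{BMPS26}. In the DH case, therefore, we
only condense known arguments. Our contribution is to choose a balanced vector
first, which reduces the palindromic, Hermitian and related cases to one Gram
identity. We are not aware of an earlier proof of the formulas along these
lines.

\section{Conclusion}

We have given a self-contained proof of the spectral norm formulas of
\cite{PS21} for the distance from a pencil to a common null space. In the
palindromic case it consists of one connectedness argument, one identity between
$2\times2$ Gram matrices and the inequalities \eqref{eq:chain}. It also shows
that an optimal palindromic perturbation can be chosen as a multiple of a
unitary matrix, and of a real orthogonal matrix when the pencil is real.

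\small
\begin{thebibliography}{99}

\bibitem{BMPS26} P.~Benner, V.~Mehrmann, A.~Prajapati, and P.~Sharma,
\emph{Characterization of stability radii for robustly asymptotically stable
dissipative Hamiltonian differential-algebraic systems}, arXiv:2605.13891, 2026.

\bibitem{BGH24} K.~Bierly, S.~R. Garcia, and R.~A. Horn,
\emph{The linear targeting problem}, arXiv:2408.10036, 2024.

\bibitem{BKMS15} S.~Bora, M.~Karow, C.~Mehl, and P.~Sharma,
\emph{Structured eigenvalue backward errors of matrix pencils and polynomials
with palindromic structures}, SIAM J. Matrix Anal. Appl., 36 (2015),
pp.~393--416.

\bibitem{BHM98} R.~Byers, C.~He, and V.~Mehrmann,
\emph{Where is the nearest non-regular pencil?}, Linear Algebra Appl., 285
(1998), pp.~81--105.

\bibitem{DKW82} C.~Davis, W.~M. Kahan, and H.~F. Weinberger,
\emph{Norm-preserving dilations and their applications to optimal error bounds},
SIAM J. Numer. Anal., 19 (1982), pp.~445--469.

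\bibitem{DNN24} F.~Dopico, V.~Noferini, and L.~Nyman,
\emph{A Riemannian optimization method to compute the nearest singular pencil},
SIAM J. Matrix Anal. Appl., 45 (2024).

\bibitem{Kar11} M.~Karow,
\emph{$\mu$-values and spectral value sets for linear perturbation classes
defined by a scalar product}, SIAM J. Matrix Anal. Appl., 32 (2011),
pp.~845--865.

\bibitem{MMT08} D.~S. Mackey, N.~Mackey, and F.~Tisseur,
\emph{Structured mapping problems for matrices associated with scalar products.
Part I: Lie and Jordan algebras}, SIAM J. Matrix Anal. Appl., 29 (2008),
pp.~1389--1410.

\bibitem{MMS16} C.~Mehl, V.~Mehrmann, and P.~Sharma,
\emph{Stability radii for linear Hamiltonian systems with dissipation under
structure-preserving perturbations}, SIAM J. Matrix Anal. Appl., 37 (2016),
pp.~1625--1654.

\bibitem{MMW21} C.~Mehl, V.~Mehrmann, and M.~Wojtylak,
\emph{Distance problems for dissipative Hamiltonian systems and related matrix
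polynomials}, Linear Algebra Appl., 623 (2021), pp.~335--366.

\bibitem{NP26} V.~Noferini and F.~Poloni,
\emph{Matrix nearness problems revisited}, arXiv:2610.40313, 2026.

\bibitem{PD93} A.~Packard and J.~Doyle,
\emph{The complex structured singular value}, Automatica, 29 (1993),
pp.~71--109.

\bibitem{PT07} I.~P\'olik and T.~Terlaky,
\emph{A survey of the S-lemma}, SIAM Rev., 49 (2007), pp.~371--418.

\bibitem{PS21} A.~Prajapati and P.~Sharma,
\emph{Estimation to structured distances to singularity for matrix pencils with
symmetry structures: A linear algebra-based approach}, arXiv:2105.13656, 2021.

\bibitem{SLB19} Y.~Su, T.~Lu, and Z.~Bai,
\emph{2D eigenvalue problems I: Existence and number of solutions},
arXiv:1911.08109, 2019.

\bibitem{Yua90} Y.~Yuan,
\emph{On a subproblem of trust region algorithms for constrained optimization},
Math. Programming, 47 (1990), pp.~53--63.

\end{thebibliography}

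\end{document}
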